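\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\effrank}{r_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\est}{\tr_m^O}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Extremal bounds for trace estimation with\\ normalized and orthonormal vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\footnotesize
{\bf Abstract}: We prove that majorization of the eigenvalues orders the exact tail probabilities of the trace estimator whose Gaussian test vectors are normalized, orthonormalized, or orthonormalized in blocks. The ordering holds for all real symmetric matrices, in every dimension, once the tolerance reaches $7\Delta/m$, where $\Delta$ is the spread of the spectrum and $m$ is the number of vectors. This identifies the worst matrix of each effective rank. We also bound its tails by those of a single Beta distribution, which shows that Pillai's approximation in multivariate analysis of variance is conservative. Finally, for orthonormal vectors and two-sided errors, we show that rank one is the worst case at every tolerance. This proves a 1995 conjecture of Gudmundsson, Kenney, and Laub for all dimensions and sample sizes.
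\end{quote}

\section{Introduction}

Let $\mat{A}\in\R^{n\times n}$ be symmetric. Fix block sizes $m_1,\ldots,m_\ell\in\{1,\ldots,n-1\}$ with sum $m$. For each $j$, let $\mat{U}_j\in\R^{n\times m_j}$ be obtained by orthonormalizing the columns of an independent standard Gaussian matrix. We study the unbiased estimator
\begin{equation}\label{def:est}
\est(\mat{A}) := \frac{n}{m}\sum_{j=1}^{\ell}\tr(\mat{U}_j^T\mat{A}\mat{U}_j).
\end{equation}
When every $m_j$ is $1$, this is Girard's {\em normalized Gaussian estimator} \cite{girard}. When $\ell=1$, it is the {\em orthonormal estimator} \cite{gkl}, which has the least worst-case variance among linear nonadaptive unbiased estimators \cite{wwz}.

Both have smaller variance than the Gaussian estimator $\tr_m^G(\mat{A})$, which averages $\mat{z}^T\mat{A}\mat{z}$ over $m$ independent standard Gaussian vectors. But the Gaussian estimator is a sum of independent Gamma variables, and that makes exact comparisons possible. Write $\vlam_{\mat{A}}$ for the eigenvalues of $\mat{A}$, write $\preceq$ for majorization of vectors, and abbreviate ``symmetric positive semidefinite'' to SPSD.

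\begin{theorem}[\cite{rs}, Thm.~1; see also \cite{hallman}, Sec.~4.1]\label{thm:rs}
Let $\mat{A},\mat{B}$ be SPSD with $\vlam_{\mat{A}}\preceq\vlam_{\mat{B}}$. For $\varepsilon>2\tr(\mat{B})/m$ and either choice of sign,
\[
\Pr\big(\pm(\tr_m^G(\mat{A})-\tr(\mat{A}))>\varepsilon\big)\le\Pr\big(\pm(\tr_m^G(\mat{B})-\tr(\mat{B}))>\varepsilon\big).
\]
\end{theorem}

Hallman \cite{hallman} applied this ordering to matrices of large {\em effective rank} $\effrank(\mat{A}):=\tr(\mat{A})/\|\mat{A}\|_2$, and left two questions open. The first is whether the cutoff scales with $\|\mat{B}\|_2$ rather than $\tr(\mat{B})$. The second is whether the theory extends to the normalized estimator. We answer both affirmatively, for the whole family \eqref{def:est}.

\subsection{Extremal bounds}

Let $\Delta(\mat{B}):=\lambda_{\max}(\mat{B})-\lambda_{\min}(\mat{B})$. Our main result, Theorem \ref{thm:main}, states that if $\vlam_{\mat{A}}\preceq\vlam_{\mat{B}}$, then each tail probability of $\est(\mat{A})$ is at most that of $\est(\mat{B})$ whenever
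\[
\varepsilon\ge 7\Delta(\mat{B})/m.
\]
The matrices may be indefinite, and the cutoff depends on neither the dimension nor the block sizes.

The Gaussian proofs factor a Laplace transform over the eigenvalues. No such factorization is available for \eqref{def:est}. We instead move the random subspaces along a gradient flow and integrate by parts. One of the resulting terms has no pointwise bound, and we control it with reflections that preserve both the uniform measure and the value of the estimator.

\subsection{The tail}

If the blocks have size at most $n/2$, the standard deviation of $\est(\mat{B})$ is at least a constant times $\Delta(\mat{B})/\sqrt m$. The ordering therefore starts only $O(m^{-1/2})$ standard deviations from the mean.

A one-sided comparison does need a cutoff (Section \ref{sec:locating}). For the two-sided comparison with a rank-one matrix and $\ell=1$, Theorem \ref{thm:rankone} removes it altogether.

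\subsection{The extremal matrices}

Among SPSD matrices with unit trace and effective rank at least $r$, the largest tails belong to
\begin{equation}\label{def:arel}
\mat{A}_{\mathrm{rel}}(r):=\frac1r\diag(\underbrace{1,\ldots,1}_{\lfloor r\rfloor},\,r-\lfloor r\rfloor,\,0,\ldots,0)\in\R^{n\times n},\qquad 1\le r<n,
\end{equation}
the matrix that is extremal for the Gaussian estimator in \cite{hallman}. The law of $\est(\mat{A}_{\mathrm{rel}}(r))$ is not elementary in general, so Theorem \ref{thm:beta} bounds its tails by those of a Beta distribution.

\subsection{Related work}

The closest earlier work concerns the Gaussian estimator. Sz\'ekely and Bakirov \cite{sb} found extremal probabilities for Gaussian quadratic forms. Roosta-Khorasani, Sz\'ekely, and Ascher \cite{rsa,rs} treated $m$ samples and majorization. Hallman \cite{hallman} added constraints on the effective rank and the Frobenius norm. We follow their plan of moving two eigenvalues at a time and reducing the problem to the monotonicity of an auxiliary density.

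Gudmundsson, Kenney, and Laub \cite{gkl} used orthonormal vectors to estimate Frobenius norms. They conjectured that the estimate is least likely to lie within a given factor of the norm when the matrix has rank one, and verified special cases. Gratton and Titley-Peloquin \cite{gtp} later gave small-sample bounds that hold for every rank.

Several of our tools are borrowed. The flow is Brockett's double bracket flow \cite{brockett}, and its Jacobian is Chikuse's density \cite{chikuse}. Splitting a measure along curves is the idea behind localization \cite{ls}, and sampling along a group orbit appears in \cite{liu}. The one-dimensional laws that result are the conjugate priors of Diaconis and Ylvisaker \cite{dy}. We compare them by Stein's method \cite{stein}; Eden and Viens \cite{ev} used that method for tail comparisons with Pearson laws. To our knowledge, Theorems \ref{thm:main}--\ref{thm:rankone} do not appear in the literature.

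\section{Majorization}

For $\boldsymbol{\nu},\vlam\in\R^n$, we write $\boldsymbol{\nu}\preceq\vlam$ if the two vectors have the same sum and, for each $k$, the $k$ largest entries of $\boldsymbol{\nu}$ sum to no more than the $k$ largest entries of $\vlam$. The entries may have either sign. The order is preserved by negating both vectors, and $\vlam_{\mat{A}}\preceq\vlam_{\mat{B}}$ implies $\Delta(\mat{A})\le\Delta(\mat{B})$.

We use the Schur--Ostrowski criterion \cite[Ch.~3.A]{moa}.

\begin{lemma}\label{lemma:so}
Let $F:\R^n\to\R$ be symmetric and continuously differentiable. If $(\nu_1-\nu_2)(\partial_1F-\partial_2F)(\boldsymbol{\nu})\ge0$ for all $\boldsymbol{\nu}\preceq\vlam$, then $F(\boldsymbol{\nu})\le F(\vlam)$ for all $\boldsymbol{\nu}\preceq\vlam$.
\end{lemma}

\section{Random projectors}

The lemmas in this section are proved in Appendix \ref{apx:lemmas}. The projectors $\mat{P}_j:=\mat{U}_j\mat{U}_j^T$ are independent and uniformly distributed, so we may take $\mat{A}=\diag(\lambda_1,\ldots,\lambda_n)$, with the eigenvalues in any order. Write $\mat{P}=(\mat{P}_1,\ldots,\mat{P}_\ell)$ and
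\[
f:=\sum_j\tr(\mat{A}\mat{P}_j),\qquad \mu:=\E f=\frac mn\tr(\mat{A}),\qquad N:=\frac n2 .
\]
Then
\begin{equation}\label{eqn:units}
N(f-\mu)=\tfrac m2\big(\est(\mat{A})-\tr(\mat{A})\big).
\end{equation}

\subsection{Basic properties}

Let $\mat{P}_j(t)$ be the orthogonal projector onto the range of $e^{t\mat{A}/2}\mat{U}_j$. For a function $g$ of $\mat{P}$, let $\dot g$ be the derivative of $g(\mat{P}(t))$ at $t=0$. Define
\[
V:=\dot f,\qquad K(t):=\sum_j\log\det(\mat{U}_j^Te^{t\mat{A}}\mat{U}_j).
\]

\begin{lemma}\label{lemma:flow}
The flow has the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\dot{\mat{P}}_j=\frac12(\mat{A}\mat{P}_j+\mat{P}_j\mat{A})-\mat{P}_j\mat{A}\mat{P}_j$, $\ K'(t)=f(\mat{P}(t))$, and
\[
V=\sum_j\big(\tr(\mat{A}^2\mat{P}_j)-\tr(\mat{A}\mat{P}_j\mat{A}\mat{P}_j)\big)=\sum_j\sum_{i<i'}(\lambda_i-\lambda_{i'})^2(\mat{P}_j)_{ii'}^2 .
\]
\item $\E[g(\mat{P}(t))\,e^{N(\mu t-K(t))}]=\E g(\mat{P})$ for measurable $g\ge0$. For smooth $g$,
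\begin{equation}\label{eqn:ibp}
\E\dot g=N\,\E[(f-\mu)g].
\end{equation}
\item $|\dot V|\le\Delta(\mat{A})V$.
\item If $\mat{A}\ne\mat{0}$ has its spectrum in $[0,1]$, then $2V^2\le f\,(V+\dot V)$. Also $V\le f-f^2/k$, both for $k=m$ and for $k=\ell\tr(\mat{A})$.
\end{enumerate}
\end{lemma}

\subsection{Reflections}

Moving $\lambda_1$ and $\lambda_2$ apart will produce the weight
\[
w:=\sum_j(\mat{P}_j)_{12}^2 .
\]
We would like to bound $|\dot w|$ by a multiple of $w$. This is false pointwise in general, since the flow can carry $(\mat{P}_j)_{12}$ through zero. The key lemma says that it is true on average over each level set of $f$.

\begin{lemma}\label{lemma:reflect}
For every bounded measurable $\zeta\ge0$ and every $\eta>0$,
\[
\E\left[\frac{\zeta(f)\,|\dot w|}{V+\eta}\right]\le(1+\sqrt2)\,\Delta(\mat{A})\,\E\left[\frac{\zeta(f)\,w}{V+\eta}\right].
\]
\end{lemma}

\subsection{Reduction to one dimension}

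To compare $f$ with Beta variables, we study one flow line at a time.

\begin{definition}
A {\em kernel} is a Lipschitz function $\kappa:\R\to[0,\infty)$ that is positive exactly on a bounded open interval containing $\mu$. We write $X_\kappa$ for a random variable on that interval with density
\[
\rho(x)\propto\frac1{\kappa(x)}\exp\left(-N\int_\mu^x\frac{y-\mu}{\kappa(y)}\,dy\right).
\]
\end{definition}

The product $\kappa\rho$ vanishes at both endpoints and has derivative $-N(x-\mu)\rho$. So $\rho$ is integrable, and for absolutely continuous $g$,
\begin{equation}\label{eqn:stein}
N\,\E[(X_\kappa-\mu)g(X_\kappa)]=\E[\kappa(X_\kappa)g'(X_\kappa)].
\end{equation}
Quadratic kernels give Beta laws. If $\kappa=(x-x_0)(x_1-x)/s$ on $(x_0,x_1)$, then
\begin{equation}\label{eqn:quadratic}
\frac{X_\kappa-x_0}{x_1-x_0}\sim Beta\big(Nsp,\,Ns(1-p)\big),\qquad p=\frac{\mu-x_0}{x_1-x_0}.
\end{equation}

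\begin{lemma}\label{lemma:mixture}
Suppose $\mat{A}$ is not a multiple of $\mat{I}$. For almost every $\mat{P}$, the function given by $\kappa(K'(t))=K''(t)$, and zero off the range of $K'$, is a kernel for which $\kappa(x)+x^2$ is convex on $\R$. The law of $f$ is the average over $\mat{P}$ of the laws of $X_\kappa$.
\end{lemma}

\begin{lemma}\label{lemma:compare}
Let $\kappa,\tilde\kappa$ be kernels and let $-\infty\le a<\mu<b<\infty$. If $\kappa\le\tilde\kappa$ on $[a,b]$ and $\kappa\ge\tilde\kappa$ elsewhere, then
\[
\Pr(X_\kappa\notin[a,b])\le\Pr(X_{\tilde\kappa}\notin[a,b]).
\]
\end{lemma}

\section{Majorization and comparison theorems}

\subsection{Absolute error}

The main result follows from Lemmas \ref{lemma:so}--\ref{lemma:reflect} alone (proof in Appendix \ref{apx:main}).

\begin{theorem}\label{thm:main}
Let $\mat{A},\mat{B}\in\R^{n\times n}$ be symmetric with $\vlam_{\mat{A}}\preceq\vlam_{\mat{B}}$. For any block sizes and every $\varepsilon\ge7\Delta(\mat{B})/m$,
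\begin{align*}
\Pr\big(\est(\mat{A})-\tr(\mat{A})>\varepsilon\big)&\le\Pr\big(\est(\mat{B})-\tr(\mat{B})>\varepsilon\big),\\
\Pr\big(\est(\mat{A})-\tr(\mat{A})<-\varepsilon\big)&\le\Pr\big(\est(\mat{B})-\tr(\mat{B})<-\varepsilon\big).
\end{align*}
\end{theorem}

\subsubsection{Locating the tail}\label{sec:locating}

The constant $7$ is not optimal, but it cannot be lowered below $1/3$. Take $n=3$, $m=1$, $\mat{A}=\diag(\frac12,\frac12,0)$, and $\mat{B}=\diag(1,0,0)$. A coordinate of a random unit vector in $\R^3$ is uniform on $[-1,1]$. For $0<x<\frac12$ the two estimators therefore exceed $3x$ with probabilities $\sqrt{1-2x}$ and $1-\sqrt x$. The first is larger when $x<\frac49$, so the ordering fails for $0\le\varepsilon<\frac13$.

\subsection{Relative error}

The next bound is explicit and has a smaller cutoff (proof in Appendix \ref{apx:beta}).

\begin{theorem}\label{thm:beta}
Let $\mat{A}$ be nonzero and SPSD with $\effrank(\mat{A})\ge r$, where $1\le r<n$. Put
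\[
k:=\min(m,\ell r),\qquad B\sim Beta\left(\frac{mr}2,\frac{nk-mr}2\right),\qquad Y:=\frac{B}{\E B}.
\]
For every $\varepsilon\ge2/(mr)$,
\begin{align*}
\Pr\big(\est(\mat{A})>(1+\varepsilon)\tr(\mat{A})\big)&\le\Pr(Y>1+\varepsilon),\\
\Pr\big(\est(\mat{A})<(1-\varepsilon)\tr(\mat{A})\big)&\le\Pr(Y<1-\varepsilon).
\end{align*}
\end{theorem}

Equality holds when $\ell=1$ and $\mat{A}$ has rank one, and also when $m=1$ and $\mat{A}$ is a projector of rank $r$.

\subsection{Removing the cutoff}

For a single block, the comparison with rank one holds on arbitrarily short intervals, provided that they are roughly centered (proof in Appendix \ref{apx:rankone}).

\begin{theorem}\label{thm:rankone}
Let $\ell=1$, $1\le m<n$, $\mu=m/n$, and $B\sim Beta(\frac m2,\frac{n-m}2)$. Suppose that the real numbers $a<\mu<b$ satisfy
\begin{equation}\label{eqn:balanced}
ab\le\mu^2\quad\text{and}\quad(1-a)(1-b)\le(1-\mu)^2 .
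\end{equation}
Then every SPSD $\mat{A}$ with unit trace satisfies
\[
\Pr\big(a\le\tr(\mat{U}_1^T\mat{A}\mat{U}_1)\le b\big)\ge\Pr(a\le B\le b),
\]
with equality when $\mat{A}$ has rank one.
\end{theorem}

\section{Application to trace estimation}

\begin{corollary}\label{cor:extremal}
Consider the symmetric $n\times n$ matrices with a given trace and with spectrum in $[x_0,x_1]$. For $\varepsilon\ge7(x_1-x_0)/m$, both tail probabilities of $\est$ are maximized by a matrix with at most one eigenvalue in $(x_0,x_1)$. In particular, if $\mat{A}$ is SPSD with $\effrank(\mat{A})\ge r$ and $\varepsilon\ge7/(mr)$, then
\[
\Pr\big(|\est(\mat{A})-\tr(\mat{A})|>\varepsilon\tr(\mat{A})\big)\le\Pr\big(|\est(\mat{A}_{\mathrm{rel}}(r))-1|>\varepsilon\big)\le\Pr(|Y-1|>\varepsilon).
\]
\end{corollary}
\begin{proof}
The stated matrix majorizes every other member of the family. Apply Theorems \ref{thm:main} and \ref{thm:beta}.
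\end{proof}

This is the counterpart of \cite[Thm.~6]{hallman}, with an explicit tail region. The Gaussian estimator is a limiting case. If $\mat{A}$ is padded with zeros and $n\to\infty$, then $\est(\mat{A})$ tends in law to $\tr_m^G(\mat{A})$, and $Y$ tends to $Gamma(\frac{mr}2,\frac{mr}2)$. Theorem \ref{thm:beta} thus gives Hallman's Gamma bound in the range $\varepsilon\ge2/(mr)$ proposed in \cite[Conj.~3]{hallman}. For the comparison with $\mat{A}_{\mathrm{rel}}(r)$ we obtain $7$ in place of the conjectured $2$.

Next is the conjecture of Gudmundsson, Kenney, and Laub.

\begin{corollary}\label{cor:gkl}
Let $\mat{L}$ be a nonzero real matrix with $n$ columns, and let $\mat{U}_1$ and $B$ be as in Theorem \ref{thm:rankone}. For every $\tau>1$,
\[
\Pr\left(\frac{\|\mat{L}\|_F}{\tau}\le\sqrt{\frac nm}\,\|\mat{L}\mat{U}_1\|_F\le\tau\|\mat{L}\|_F\right)\ge\Pr\left(\frac{m}{n\tau^2}\le B\le\frac{m\tau^2}{n}\right),
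\]
with equality for rank one. Likewise, for $\ell=1$ and every $\varepsilon>0$, rank one maximizes $\Pr(|\est(\mat{A})-\tr(\mat{A})|>\varepsilon\tr(\mat{A}))$ over SPSD matrices.
\end{corollary}
\begin{proof}
Both $[\mu/\tau^2,\mu\tau^2]$ and $[(1-\varepsilon)\mu,(1+\varepsilon)\mu]$ satisfy \eqref{eqn:balanced}. For the first claim take $\mat{A}=\mat{L}^T\mat{L}/\|\mat{L}\|_F^2$.
\end{proof}

When $\mat{A}$ is a projector, the orthonormal estimator is a classical test statistic. Let $\mat{H}$ and $\mat{E}$ be independent central $p\times p$ Wishart matrices with the same nonsingular covariance and with $\nu_h\ge1$ and $\nu_e\ge p$ degrees of freedom. {\em Pillai's trace} is $S:=\tr(\mat{H}(\mat{H}+\mat{E})^{-1})$. Its usual $F$ approximation \cite{pillai} treats $S/k$, where $k=\min(p,\nu_h)$, as a variable
\[
B'\sim Beta\left(\frac{p\nu_h}{2},\frac{k(\nu_e-p+k)}{2}\right).
\]
Muller \cite{muller} studied the accuracy of this approximation numerically.

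\begin{corollary}\label{cor:pillai}
If $x\ge\E S+2/(\nu_h+\nu_e)$, then $\Pr(S>x)\le\Pr(kB'>x)$. In this range Pillai's approximation never understates the $p$-value.
\end{corollary}
\begin{proof}
Let $n=\nu_h+\nu_e$. We may take the covariance to be $\mat{I}$ and write $\mat{H}=\mat{Z}^T\mat{A}\mat{Z}$ and $\mat{H}+\mat{E}=\mat{Z}^T\mat{Z}$, where $\mat{Z}\in\R^{n\times p}$ is Gaussian and $\mat{A}$ is a projector of rank $\nu_h$. Then $S=f$ with $\ell=1$ and $m=p$. Apply Theorem \ref{thm:beta} with $r=\nu_h$.
\end{proof}

\section{Conclusion}

Normalizing or orthonormalizing the test vectors destroys the independence on which the Gaussian theory rests, yet the extremal matrices stay the same. In practice, the number of samples can be chosen from one incomplete Beta function. With a single block and no information about the SPSD matrix, that choice is exact at every tolerance.

Several questions remain. The best constant in Theorem \ref{thm:main} lies between $1/3$ and $7$. We have not treated matrices of fixed Frobenius norm, which form the second family in \cite{hallman}. The proofs use rotation invariance, so they say nothing about Rademacher vectors. Finally, it is natural to ask whether Theorem \ref{thm:main} has an analogue when the random projector is replaced by a random rotation of an arbitrary symmetric matrix.

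\appendix
\section{Proofs}

\subsection{Lemmas on random projectors}\label{apx:lemmas}

\begin{proof}[Proof of Lemma \ref{lemma:flow}]
(a) Write $\mat{P}_j(t)=\mat{W}(\mat{W}^T\mat{W})^{-1}\mat{W}^T$ with $\mat{W}=e^{t\mat{A}/2}\mat{U}_j$. Differentiate this expression and $\log\det(\mat{W}^T\mat{W})$. The second formula for $V$ uses $(\mat{P}_j)_{ii}=\sum_{i'}(\mat{P}_j)_{ii'}^2$.

(b) Let $\mat{Z}\in\R^{n\times k}$ be standard Gaussian and let $\boldsymbol{\Sigma}$ be positive definite. By \cite{chikuse}, the projector $\mat{U}\mat{U}^T$ onto the range of $\boldsymbol{\Sigma}^{1/2}\mat{Z}$ has density
\[
\det(\boldsymbol{\Sigma})^{-k/2}\det(\mat{U}^T\boldsymbol{\Sigma}^{-1}\mat{U})^{-n/2}
\]
with respect to the uniform law. Take $\boldsymbol{\Sigma}=e^{-t\mat{A}}$ in each block. Then $\mat{P}(-t)$ has density $e^{N(\mu t-K(t))}$, which is the first claim. Differentiating at $t=0$ gives \eqref{eqn:ibp}.

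(c) The quantities $f,V,\dot V$ are those of the single pair $\mat{A}\oplus\cdots\oplus\mat{A}$ and $\mat{P}_1\oplus\cdots\oplus\mat{P}_\ell$. For the rest of this proof, $\mat{A}$ and $\mat{P}$ denote these direct sums. In a suitable orthonormal basis,
\[
\mat{P}=\begin{bmatrix}\mat{I}_m&\mat{0}\\\mat{0}&\mat{0}\end{bmatrix},\qquad
\mat{A}=\begin{bmatrix}\mat{M}&\mat{G}^T\\\mat{G}&\mat{M}'\end{bmatrix},\qquad
\dot{\mat{P}}=\frac12\begin{bmatrix}\mat{0}&\mat{G}^T\\\mat{G}&\mat{0}\end{bmatrix},
\]
with $\mat{M}$ diagonal. Then $f=\tr\mat{M}$, $V=\|\mat{G}\|_F^2$, and
\[
\dot V=\tr(\mat{A}^2\dot{\mat{P}})-2\tr(\mat{A}\mat{P}\mat{A}\dot{\mat{P}})=\tr(\mat{G}^T\mat{M}'\mat{G})-\tr(\mat{G}\mat{M}\mat{G}^T).
\]
Each of the last two traces lies between $\lambda_{\min}V$ and $\lambda_{\max}V$.

(d) Since $\mat{A}$ is SPSD, $s^2f-2sV+\tr(\mat{G}^T\mat{M}'\mat{G})\ge0$ for all real $s$. Hence $V^2\le f\tr(\mat{G}^T\mat{M}'\mat{G})$. Since $\mat{A}-\mat{A}^2$ is SPSD, $g_i:=(\mat{G}^T\mat{G})_{ii}\le M_{ii}(1-M_{ii})$. Hence
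\[
V^2\le\Big(\sum_i\sqrt{M_{ii}}\sqrt{(1-M_{ii})g_i}\Big)^2\le f\,\big(V-\tr(\mat{G}\mat{M}\mat{G}^T)\big).
\]
Adding the two bounds gives $2V^2\le f(V+\dot V)$. Also $V=\sum_ig_i\le f-f^2/m$ by the Cauchy--Schwarz inequality. Finally, in the basis where $\mat{A}$ is diagonal,
\[
V\le\sum_i\lambda_i^2P_{ii}(1-P_{ii})\le\sum_i\lambda_iP_{ii}(1-P_{ii})\le f-\frac{f^2}{\sum_i\lambda_i}.
\]
The last denominator is $\ell$ times the original trace.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:reflect}]
It suffices to treat $\ell=1$. Indeed, we can bound each term of $w$ separately after conditioning on the other blocks, which only shift $f$ and increase $\eta$. Adding a multiple of $\mat{I}$ to $\mat{A}$ leaves the flow unchanged and shifts $f$. We may therefore assume that the spectrum lies in $[-\Delta/2,\Delta/2]$, where $\Delta=\Delta(\mat{A})$.

Almost surely $c:=P_{11}$ lies in $(0,\frac12)\cup(\frac12,1)$. The substitution $(\mat{A},\mat{P})\mapsto(-\mat{A},\mat{I}-\mat{P})$ preserves $w$, $\dot w$, and $V$, shifts $f$, and sends $c$ to $1-c$. So it is enough to prove the inequality, for every rank, with $\zeta(f)$ replaced by $\Phi:=\zeta(f)\one_{\{c<1/2\}}$.

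{\em The reflections.} Split off the first coordinate, so that $\mat{A}=\lambda_1\oplus\mat{A}'$. The range of $\mat{P}$ is the orthogonal sum of the line through $\mat{P}\mat{e}_1$ and a subspace of $\mat{e}_1^\perp$. Thus there is a unique representation
\[
\mat{P}=\begin{bmatrix}c&\sqrt{c(1-c)}\,\mat{v}^T\\ \sqrt{c(1-c)}\,\mat{v}&\boldsymbol{\Pi}-c\,\mat{v}\mat{v}^T\end{bmatrix},
\]
where $\boldsymbol{\Pi}$ is an orthogonal projector on coordinates $2,\ldots,n$ and $\mat{v}$ is a unit vector in its range. The law of $\mat{P}$ is invariant under orthogonal maps fixing $\mat{e}_1$. So, given $(c,\boldsymbol{\Pi})$, the vector $\mat{v}$ is uniform on the unit sphere of that range.

Regard $\mat{M}:=\boldsymbol{\Pi}\mat{A}'\boldsymbol{\Pi}$ as an operator on the range of $\boldsymbol{\Pi}$. For real $y$, put $\mat{S}_y:=\mathrm{sgn}(\mat{M}-y\mat{I})$, with $\mathrm{sgn}(0)=1$. This is an orthogonal involution that commutes with $\mat{M}$, and
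\begin{equation}\label{eqn:layers}
\mat{M}=\frac12\int_{-\Delta/2}^{\Delta/2}\mat{S}_y\,dy .
\end{equation}
The map $\sigma_y:(c,\boldsymbol{\Pi},\mat{v})\mapsto(c,\boldsymbol{\Pi},\mat{S}_y\mat{v})$ is a measure-preserving involution.

{\em Their effect on $f$ and $V$.} Let $\theta:=\mat{v}^T\mat{M}\mat{v}$ and let $\mat{D}:=\boldsymbol{\Pi}\mat{A}'(\mat{I}-\boldsymbol{\Pi})\mat{A}'\boldsymbol{\Pi}$, which is SPSD. Expanding the formula for $V$ in Lemma \ref{lemma:flow}(a) gives
\begin{align*}
f&=c\lambda_1+\tr\mat{M}-c\,\theta,\\
V&=c(1-c)(\lambda_1-\theta)^2+c\,(\mat{v}^T\mat{M}^2\mat{v}-\theta^2)+\big(\tr\mat{D}-c\,\mat{v}^T\mat{D}\mat{v}\big).
\end{align*}
So $\sigma_y$ preserves $f$ and $\Phi$. It also preserves the first two terms of $V$, which are nonnegative. When $c<\frac12$, the third term lies between $\frac12\tr\mat{D}$ and $\tr\mat{D}$ for every $\mat{v}$. Hence
\begin{equation}\label{eqn:stable}
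V+\eta\le2\,(V\circ\sigma_y+\eta)\quad\text{when }c<\tfrac12 .
\end{equation}

{\em The derivative of $w$.} Let $g:=P_{12}=\sqrt{c(1-c)}\,v_2$. By Lemma \ref{lemma:flow}(a),
\[
\dot g=\Big[(\tfrac12-c)\lambda_1+\tfrac12\lambda_2+c\,\theta\Big]g-\sqrt{c(1-c)}\,(\mat{M}\mat{v})_2 .
\]
For $c<\frac12$ the bracket is a convex combination of numbers in $[-\Delta/2,\Delta/2]$. With \eqref{eqn:layers}, this gives
\[
|\dot w|=2|g\dot g|\le\Delta g^2+\int_{-\Delta/2}^{\Delta/2}|g|\,|g\circ\sigma_y|\,dy .
\]
By invariance and \eqref{eqn:stable},
\[
\E\frac{\Phi\,(g\circ\sigma_y)^2}{V+\eta}=\E\frac{\Phi\,g^2}{V\circ\sigma_y+\eta}\le2\,\E\frac{\Phi\,g^2}{V+\eta}.
\]
The Cauchy--Schwarz inequality now yields
\[
\E\frac{\Phi\,|g|\,|g\circ\sigma_y|}{V+\eta}\le\sqrt2\,\E\frac{\Phi\,g^2}{V+\eta},
\]
and integrating over $y$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:mixture}]
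By the Cauchy--Binet formula,
\[
e^{K(t)}=\prod_j\sum_{|S|=m_j}\det(\mat{U}_{j,S})^2\exp\Big(t\sum_{i\in S}\lambda_i\Big),
\]
where $\mat{U}_{j,S}$ consists of the rows of $\mat{U}_j$ indexed by $S$. So $K$ is the cumulant generating function of a finitely supported law. Almost surely no minor vanishes. The extreme points $x_0,x_1$ of the support then satisfy $x_0<\mu<x_1$, because $\mu$ is the unweighted average of the exponents and these are not all equal.

Thus $K'$ increases from $x_0$ to $x_1$, and $K''$ is positive and tends to $0$ at $\pm\infty$. Along the flow line, $\kappa(f)=V$ and $\kappa'(f)=\dot V/V$. By Lemma \ref{lemma:flow}(c), $\kappa$ is a kernel. On $(x_0,x_1)$,
\[
\kappa''=\frac{K''''}{(K'')^2}-\frac{(K''')^2}{(K'')^3}\ge-2 .
\]
This is Pearson's inequality (kurtosis is at least one plus squared skewness), applied to the exponentially tilted law. Since $\kappa\ge0$, its slope can only jump upward at $x_0$ and $x_1$. So $\kappa+x^2$ is convex on $\R$.

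Put $D_t(\mat{P}):=e^{N(\mu t-K(t))}$ and $Z(\mat{P}):=\int_\R D_t(\mat{P})\,dt$, which is finite because $x_0<\mu<x_1$. From $K'(t)=f(\mat{P}(t))$ we get $D_{s+t}(\mat{P})=D_s(\mat{P})D_t(\mat{P}(s))$, and hence $Z(\mat{P}(s))=Z(\mat{P})/D_s(\mat{P})$. For measurable $g\ge0$, Lemma \ref{lemma:flow}(b) gives
\[
\E\int g(K'(t))\frac{D_t(\mat{P})}{Z(\mat{P})}\,dt=\int\E\frac{g(f)}{Z(\mat{P}(-t))}\,dt=\E\Big[g(f)\int\frac{D_{-t}(\mat{P})}{Z(\mat{P})}\,dt\Big]=\E g(f).
\]
The substitution $x=K'(t)$ identifies the inner integral on the left as the mean of $g(X_\kappa)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:compare}]
Write $X=X_\kappa$ and $\tilde X=X_{\tilde\kappa}$. Let $\tilde X$ have distribution function $F$ and density $\rho$ on $(x_0,x_1)$. On that interval define
\[
G_-:=\frac{NF}{\tilde\kappa\rho}=\frac1{\E[\mu-\tilde X\mid\tilde X\le x]},\qquad
G_+:=\frac{N(1-F)}{\tilde\kappa\rho}=\frac1{\E[\tilde X-\mu\mid\tilde X\ge x]}.
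\]
Extend them continuously by $G_-=1/(\mu-x)$ for $x\le x_0$ and $G_+=1/(x-\mu)$ for $x\ge x_1$. Then $G_-$ increases and $G_+$ decreases. The operator $\mathcal{T}g:=(x-\mu)g-\tilde\kappa g'/N$ satisfies $\mathcal{T}G_\pm=\pm1$.

For $s\in(x_0,x_1)$, let $g_s$ equal $(1-F(s))G_-$ to the left of $s$ and $F(s)G_+$ to the right. This function is absolutely continuous, and
\[
\mathcal{T}g_s=\one_{\{x>s\}}-(1-F(s))\quad\text{almost everywhere}.
\]
For other $s$, put $g_s=0$. If $b\ge x_1$ then $\kappa(b)=0$, so $X<b$ almost surely. If $a\le x_0$ then likewise $X>a$. In every case the displayed identity therefore holds almost surely at $x=X$, for $s\in\{a,b\}$. With $g:=g_b-g_a$, \eqref{eqn:stein} gives
\[
\Pr(X\notin[a,b])-\Pr(\tilde X\notin[a,b])=\E\,\mathcal{T}g(X)=\frac1N\,\E\big[(\kappa-\tilde\kappa)(X)\,g'(X)\big].
\]
On $(a,b)$ we have $g_b'\ge0\ge g_a'$. At possible values of $X$ above $b$ we have $g=(F(b)-F(a))G_+$, and at those below $a$ we have $g=-(F(b)-F(a))G_-$. Both are decreasing, so the integrand is nonpositive.
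\end{proof}

\subsection{Majorization theorem}\label{apx:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Negating both matrices exchanges the two claims, so we prove the first. Put $\Delta=\Delta(\mat{B})$. Every $\vlam\preceq\vlam_{\mat{B}}$ has spread at most $\Delta$ and gives the same $\mu$. Let $\phi$ be smooth and nondecreasing, with $\zeta:=\phi'$ compactly supported in $\{x:N(x-\mu)\ge\frac72\Delta\}$. Define $F(\vlam):=\E\phi(f)$, a smooth symmetric function of $\vlam$.

Conjugate one projector $\mat{P}_j$ by a rotation in the first two coordinates. With a suitable orientation, the derivatives with respect to the angle are $(\mat{P}_j)_{22}-(\mat{P}_j)_{11}$ for $(\mat{P}_j)_{12}$, and $2(\lambda_1-\lambda_2)(\mat{P}_j)_{12}$ for $f$. The mean of $(\mat{P}_j)_{12}\,\zeta(f)$ does not depend on the angle. Differentiating it and summing over $j$ gives
\begin{equation}\label{eqn:rotation}
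(\partial_1-\partial_2)F=\sum_j\E\big[\big((\mat{P}_j)_{11}-(\mat{P}_j)_{22}\big)\zeta(f)\big]=2(\lambda_1-\lambda_2)\,\E[w\,\zeta'(f)].
\end{equation}

Fix $\vlam\preceq\vlam_{\mat{B}}$ with $\lambda_1\ne\lambda_2$. Apply \eqref{eqn:ibp} to $g=\zeta(f)w/(V+\eta)$, where $\eta>0$:
\[
\E\left[\zeta'(f)\frac{wV}{V+\eta}\right]=\E\left[\frac{\zeta(f)}{V+\eta}\left(N(f-\mu)\,w+\frac{\dot V}{V+\eta}\,w-\dot w\right)\right].
\]
By the support of $\zeta$, Lemma \ref{lemma:flow}(c), and Lemma \ref{lemma:reflect}, the right side is at least
\[
\Big(\tfrac72-1-(1+\sqrt2)\Big)\,\Delta\,\E\left[\frac{\zeta(f)\,w}{V+\eta}\right]\ge0 .
\]
Lemma \ref{lemma:flow}(a) gives $V\ge(\lambda_1-\lambda_2)^2w$, so $wV/(V+\eta)\to w$ boundedly as $\eta\to0$. Hence $\E[w\,\zeta'(f)]\ge0$.

By \eqref{eqn:rotation} and Lemma \ref{lemma:so}, $F(\vlam_{\mat{A}})\le F(\vlam_{\mat{B}})$. Let $\phi$ increase to the indicator of $\{x:N(x-\mu)>m\varepsilon/2\}$, which is allowed because $m\varepsilon/2\ge\frac72\Delta$. The claim follows from \eqref{eqn:units}.
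\end{proof}

\subsection{Relative error theorem}\label{apx:beta}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
Multiples of $\mat{I}$ are estimated exactly, so exclude them. We first prove the following claim. If $\mat{A}$ has its spectrum in $[0,1]$, $k\in\{m,\ell\tr(\mat{A})\}$, and $b\ge\mu+1/N$, then
\begin{equation}\label{eqn:claim}
\Pr(f>b)\le\Pr(kB>b),\qquad B\sim Beta\big(N\mu,\,N(k-\mu)\big).
\end{equation}

It is enough to bound $\Pr(X_\kappa>b)$ for each kernel in Lemma \ref{lemma:mixture}, and we may assume $\kappa(b)>0$. Lemma \ref{lemma:flow}(d) says that $\kappa\le x-x^2/k$ and $2\kappa\le x(1+\kappa')$ wherever $\kappa>0$. The second inequality implies that $(x-\kappa)/x^2$ is nonincreasing on $(0,\infty)$. Call its value at $b$ by the name $1/k'$. Then $b<k'\le k$, and $\tilde\kappa:=\max(x-x^2/k',0)$ satisfies Lemma \ref{lemma:compare} with $a=-\infty$. By \eqref{eqn:quadratic}, this proves the bound with $k'$ in place of $k$.

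It remains to show that the bound increases with $k'$. Put $\alpha=N\mu$, $\beta=N(k'-\mu)$, and $y=Nb/(\alpha+\beta)$. Since $Nb\ge\alpha+1$,
\begin{equation}\label{eqn:room}
0<(\alpha+\beta)(1-y)\le\beta-1 .
\end{equation}
Let $X\sim Beta(\alpha,\beta)$ have density $\rho$, and write $C[g]:=\cov(g(X),\one_{\{X>y\}})$. With $\alpha$ and $b$ fixed,
\[
\frac{d}{d\beta}\Pr(X>y)=\frac{y\rho(y)}{\alpha+\beta}+C[\log(1-x)].
\]
Integrating the derivatives of $x(1-x)\rho$ and $x\rho$ over $(y,1)$ gives
\[
C[x]=\frac{y(1-y)\rho(y)}{\alpha+\beta},\qquad C\Big[\frac1{1-x}\Big]=\frac{y\rho(y)}{\beta-1}.
\]
The function $\frac12\big(\frac{x}{1-y}+\frac{1-y}{1-x}\big)+\log(1-x)$ is nondecreasing in $x$, by the AM--GM inequality. So $C$ is nonnegative on it, and with \eqref{eqn:room},
\[
-C[\log(1-x)]\le\frac{y\rho(y)}2\left(\frac1{\alpha+\beta}+\frac{1-y}{\beta-1}\right)\le\frac{y\rho(y)}{\alpha+\beta}.
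\]
This proves \eqref{eqn:claim}.

Now scale $\mat{A}$ to have trace $r$, so that its spectrum lies in $[0,1]$ and $N\mu=mr/2$. The condition $\varepsilon\ge2/(mr)$ reads $\varepsilon\mu\ge1/N$, and the upper tail bound is \eqref{eqn:claim} with $b=(1+\varepsilon)\mu$. For the lower tail, apply \eqref{eqn:claim} to $k-f$. This variable arises from replacing $\mat{A}$ by $\mat{I}-\mat{A}$ if $k=m$, and from replacing each $\mat{P}_j$ by $\mat{I}-\mat{P}_j$ if $k=\ell r$.
\end{proof}

\subsection{Rank-one theorem}\label{apx:rankone}

We need one inequality for Beta distributions, proved in Appendix \ref{apx:J}.

\begin{lemma}\label{lemma:J}
Let $\alpha\ge\frac12$, $\beta>0$, and $\alpha+\beta\ge\frac32$. Put $p=\alpha/(\alpha+\beta)$ and $q=1-p$, and let $B\sim Beta(\alpha,\beta)$ have density $\rho$. Define
\[
J(y):=\frac{y\rho(y)}{\alpha}-\cov\Big(\log\frac B{1-B},\,\one_{\{B>y\}}\Big)\quad\text{for }0<y<1,
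\]
and $J:=0$ elsewhere. If $a<p<b$ and $(1-a)(1-b)\le q^2$, then $J(a)\le J(b)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rankone}]
For rank one, $f$ is a diagonal entry of $\mat{P}_1$ and has the law of $B$. Multiples of $\mat{I}$ are trivial. If $n=2$, then $f-\frac12$ has the law of $(\lambda_1-\lambda_2)(B-\frac12)$ with $|\lambda_1-\lambda_2|\le1$, and the claim follows. Assume from now on that $N\ge\frac32$.

Fix a kernel $\kappa$ from Lemma \ref{lemma:mixture}. It vanishes outside $(0,1)$. Let $[a',b']=[a,b]\cap[0,1]$, and let $\Lambda$ be the affine function that agrees with $\kappa+x^2$ at $a'$ and $b'$. By convexity, $\Lambda-x^2$ is at least $\kappa$ on $[a',b']$ and at most $\kappa$ outside $(a',b')$. So it is positive at $\mu$ and nonpositive at $0$ and $1$, which means that
\[
\Lambda-x^2=(x-x_0)(x_1-x),\qquad0\le x_0<\mu<x_1\le1 .
\]
Let $B_p\sim Beta(Np,N(1-p))$. Lemma \ref{lemma:compare} and \eqref{eqn:quadratic} give
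\[
\Pr(X_\kappa\in[a,b])\ge\Pr\big(\mu+(x_1-x_0)(B_p-p)\in[a,b]\big),\qquad p=\frac{\mu-x_0}{x_1-x_0}.
\]
We must show that the right side is at least $\Pr(B_\mu\in[a,b])$. This statement and \eqref{eqn:balanced} are symmetric under $x\mapsto1-x$, and both $N\mu$ and $N(1-\mu)$ are at least $\frac12$. So we may assume $p\ge\mu$.

We have $x_1-x_0\le\mu/p$, and dilating about $\mu$ can only lower the probability of $[a,b]$. The right side is therefore at least
\[
\Phi(p):=\Pr(\theta a\le B_p\le\theta b),\qquad\theta:=p/\mu\ge1 .
\]
The function $\Phi$ is continuous on $[\mu,1)$. Except at the point where $\theta b=1$, differentiation gives $\Phi'(p)=N\big(J(\theta b)-J(\theta a)\big)$, where $J$ has parameters $Np$ and $N(1-p)$. By \eqref{eqn:balanced},
\begin{align*}
(1-\theta a)(1-\theta b)-(1-p)^2&=\theta\big[\theta(ab-\mu^2)-(a+b-2\mu)\big]\\
&\le\theta\big[(1-a)(1-b)-(1-\mu)^2\big]\le0 .
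\end{align*}
Lemma \ref{lemma:J} gives $\Phi'\ge0$, so $\Phi(p)\ge\Phi(\mu)$. Averaging over $\kappa$ completes the proof.
\end{proof}

\subsection{The Beta inequality}\label{apx:J}

\begin{proof}[Proof of Lemma \ref{lemma:J}]
Put $u=1/\alpha$, $v=1/\beta$, and $h=u+v$, so that $qh=u$ and $ph=v$. Alongside $y$ we use the coordinates
\[
z=\frac{qy}{p(1-y)},\qquad t=\log z,
\]
and we let $T$ be the value of $t$ at $y=B$. Write $\psi(z)=z-1-\log z$ and $L(x)=\log x-\Psi(x)$, where $\Psi$ is the digamma function. Then $\E T=L(\beta)-L(\alpha)$, and
\begin{equation}\label{eqn:chi}
J'(y)=\rho(y)\chi(z),\qquad\chi(z):=c_0+v(z-1)-\psi(z),\qquad c_0:=v-\E T .
\end{equation}
Also $J(0+)=0$ and $\liminf_{y\to1}J(y)\ge0$.

\medskip\noindent{\em Step 1: bounds on $c_0$.} We claim that
\begin{equation}\label{eqn:c0}
\tfrac u2+\log\big(1+\tfrac v2\big)\le c_0\le0.636\,u+0.4\,v+\tfrac1{30}.
\end{equation}
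We use these standard facts for $x>0$ (see, e.g., \cite{alzer}): $xL(x)$ is decreasing,
\[
L(x)\ge\frac1{2x},\qquad L(x)\ge\frac1{2x}+\frac1{12x^2}-\frac1{120x^4},\qquad\Psi(x+1)\ge\log\big(x+\tfrac12\big).
\]
The lower bound follows because $v-L(\beta)=\Psi(\beta+1)-\log\beta$. Since $\frac12L(\frac12)=0.6351\ldots$, we have $L(\alpha)\le0.636u$, and also $v-L(\beta)\le0.4v$ when $v\ge2$. For $v\le2$,
\[
v-L(\beta)-0.4v\le\frac v{10}-\frac{v^2}{12}+\frac{v^4}{120}=\frac{v(2-v)(6-2v-v^2)}{120}.
\]
This is at most $\frac v{10}-\frac{3v^2}{40}\le\frac1{30}$ on $[0,1]$, and at most $\frac3{120}$ on $[1,2]$.

\medskip\noindent{\em Step 2: two formulas for $J$.} For a smooth function $S$ of $t$, put $\mathcal{D}S:=(e^t-1)S-((u+ve^t)S)'$. The $y$-derivative of $y\rho S/\alpha$ is $-\rho\,\mathcal{D}S$. So if $S=O(te^{-t})$ as $t\to\infty$, then
\begin{equation}\label{eqn:S}
y\rho(y)S(t)/\alpha=\E\big[\mathcal{D}S(T)\one_{\{T>t\}}\big].
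\end{equation}

First take $S_0(t)=t/(e^t-1)$, for which $\mathcal{D}S_0=t-hS_0'-v$. Letting $y\to0$ shows that $\mathcal{D}S_0(T)$ has mean zero, so the right side of \eqref{eqn:S} equals $\cov(T-hS_0'(T),\one_{\{T>t\}})$. With $x=t/2$ we have $S_0''=(x\coth x-1)/(2\sinh^2x)\in[0,\frac16]$. Nondecreasing functions of $T$ have nonnegative covariance. Hence $y\rho S_0/\alpha$ lies between $1-h/6$ and $1$ times $\cov(T,\one_{\{T>t\}})$, and
\begin{equation}\label{eqn:sign}
J\le0\ \text{ if }z\le1,\qquad J\ge0\ \text{ if }\ \frac{\log z}{z-1}\le1-\frac h6 .
\end{equation}

Next fix $t$ and take the function $s\mapsto(s-t+z)e^{-s}$, which equals $1$ at $s=t$. Let $R$ have the law of $T-t$ given $T>t$. Then \eqref{eqn:S} gives
\begin{equation}\label{eqn:Q}
Q:=\frac{J(y)}{\Pr(B>y)}=z-\log z-c_0+\frac1z\,\E\Big[\big((u-1)(R+z)-u\big)e^{-R}\Big].
\end{equation}

\medskip\noindent{\em Step 3: if $\alpha\ge1$, then $J\ge0$ at $z=1+\frac23h$, and at every $z>1$ with $\psi(z)\ge c_0$.}
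For $z>1$, the function of $R\ge0$ inside the expectation in \eqref{eqn:Q} is increasing and is at least $-z$. So $Q\ge\psi(z)-c_0$, which is the second claim.

Now let $z=1+d$ with $d=\frac23h$. The function $\log(1+d)/d$ is convex, tends to $1$ at $d=0$, and is below $\frac23$ at $d=\frac43$. If $h\le2$, it is therefore at most $1-d/4=1-h/6$, and \eqref{eqn:sign} applies.

If $h>2$, then $\beta<1$ and $z>\frac73$. The logarithmic derivative of the density of $T$ is $\alpha-(\alpha+\beta)y\ge-1$, so $R$ is stochastically larger than a standard exponential variable. Substitute that variable in \eqref{eqn:Q}, and use \eqref{eqn:c0} in the form $c_0\le0.6(z-1)+0.236u+\frac1{30}$. This gives
\[
Q\ge(0.4z-\log z)+\frac1{15}-\frac1{4z}+u\Big(\frac12-\frac1{4z}-0.236\Big).
\]
The right side is positive, since $0.4z-\log z\ge1-\log2.5>0.08$ and $\frac1{4z}<0.11$.

\medskip\noindent{\em Step 4: if $\alpha\le1$, then $J\ge0$ at $y=1-q^2$, that is, at $z=1+1/q$.}
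Put $\nu=\alpha/\beta$, so that $z=2+\nu$ and $v=\nu u$. The hypotheses give
\begin{equation}\label{eqn:u}
0\le u-1\le\min\Big(1,\frac{2-\nu}{3\nu}\Big).
\end{equation}
Let $\theta=(u-1)(1+\nu)-1$. The expectation in \eqref{eqn:Q} is $\E[((u-1)R+\theta)e^{-R}]$. We show that it is at least $\min(\theta,\frac23\theta)$. This is clear if $\theta\le0$, so let $\theta>0$. Then \eqref{eqn:u} forces $(1+\nu)^2<3$, that is, $q>1/\sqrt3$.

Considering $\nu\le\frac12$ and $\nu\ge\frac12$ separately, \eqref{eqn:u} also gives $(u-1)(\nu+\frac12)\le1$, which says that $u-1\ge2\theta$. Since $e^{5/4}<\frac72$,
\[
((u-1)R+\theta)e^{-R}\ge\theta(1+2R)e^{-R}\ge\theta\min(1,e^{5/4-R}).
\]
Because $\alpha\le1$, we have $\Pr(B>x)\le(1-x)\rho(x)/\beta$. So the hazard rate of $T$ at the point corresponding to $x$ is at least $\beta x$, and the hazard rate of $R$ is at least $\beta(1-q^2)$. This number is at least $\frac59$. For $q\ge\frac23$, write it as $\alpha q(1+q)$; for $1/\sqrt3<q\le\frac23$, bound it below by the decreasing function $\frac32q(1-q^2)$. Comparison with an exponential variable of rate $\frac59$ gives
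\[
\E\min(1,e^{5/4-R})\ge1-\tfrac9{14}e^{-25/36}>\tfrac23,
\]
as required. Now \eqref{eqn:c0} yields
\[
Q\ge z-\log z-(0.636+0.4\nu)u-\frac1{30}+\frac{\min(\theta,\frac23\theta)}{z}.
\]
For fixed $\nu$ this expression decreases in $u$, since $(1+\nu)/z\le\frac12+\frac\nu4$. At $u=2$ it equals
\[
z-\log z-1.272-0.8(z-2)-\frac1{30}+\frac{2(z-2)}{3z}.
\]
This exceeds $0.001$ at $z=2$, and its derivative $\frac15-\frac1z+\frac4{3z^2}$ is positive. So $Q>0$.

\medskip\noindent{\em Step 5: reduction to one parameter.}
The function $\chi$ is concave, and $\chi(1)=c_0>0$. By \eqref{eqn:chi}, $J$ first decreases and then increases on $(0,p]$. On $[p,1)$ it increases, and may then decrease to a nonnegative limit. So there is $y_0\ge p$ such that $J<0$ and $\chi>0$ on $[p,y_0)$, while $J\ge0$ from $y_0$ on. Steps 3 and 4 give $y_0\le1-q^2$, since $\frac23h<1/q$ when $\alpha\ge1$.

If $b\ge y_0$, then $J(a)\le0\le J(b)$ by \eqref{eqn:sign}. Otherwise $a$ lies between $a^*:=1-q^2/(1-b)>0$ and $p$. Then $J(a)\le\max(J(a^*),J(p))$ and $J(p)\le J(b)$, so we may take $a=a^*$. It remains to prove that
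\[
I(s):=J(y_+)-J(y_-)\ge0,\qquad y_\pm:=1-qe^{\mp s},
\]
for $0\le s\le s_0$, where $s_0$ is the value at which $y_+=y_0$. We know that $I(0)=0$ and $I(s_0)\ge0$. It is therefore enough to show that $I''<0$ at every zero of $I'$ in $(0,s_0)$.

The points $y_\pm$ correspond to $z_\pm=1\pm d_\pm$, where $d_+=(e^s-1)/p$ and $d_-=e^{-s}d_+$. With $\omega(y):=(1-y)\rho(y)$, \eqref{eqn:chi} gives $I'=d_+\,\omega(y_+)\,(H-\Omega G)$, where
\[
H:=v+\frac{c_0-\psi(z_+)}{d_+},\qquad G:=v-\frac{c_0-\psi(z_-)}{d_-},\qquad\Omega:=e^{-s}\frac{\omega(y_-)}{\omega(y_+)}.
\]
Here $H=\chi(z_+)/d_+>0$, so $G>0$ at a zero of $I'$. Since $\psi$ is convex and $\psi(1)=0$, we have $H'<0$ and $G'>0$. Thus it suffices to prove $(\Omega G)'\ge0$ at such a zero. Differentiation gives
\begin{align}
G'&=\frac{d_-}{p\,d_+}\left(\frac1{z_-}+\frac{c_0-\psi(z_-)}{d_-^2}\right),\label{eqn:G}\\
v\,\frac{\Omega'}{\Omega}&=2u-v-(1-u)\,\Xi,\qquad\Xi:=\frac1{z_+}+\frac1{z_-}-2=\frac{(1+q)d_+d_-}{z_+z_-}.\label{eqn:Omega}
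\end{align}

\medskip\noindent{\em Step 6: the sign at a zero of $I'$.}
If $\alpha\le1$, then $\beta\ge\frac12$ and $v\le2\le2u$. So $\Omega'\ge0$ by \eqref{eqn:Omega}, and we are done.

Let $\alpha>1$. Since $y_+<y_0$, Step 3 gives $\psi(z_+)<c_0$ and $d_+<\frac23h$. Hence
\[
z_-=\frac{1-qd_+}{1+pd_+}\ge\big(1-\tfrac23u\big)\xi,\qquad\xi:=\frac1{1+\frac23v}.
\]
By \eqref{eqn:c0} and the identity $\xi(1+\frac v2)=\frac{3+\xi}4$,
\[
\psi(z_-)-c_0\le\big(1-\tfrac23u\big)\xi-1-\log\big(1-\tfrac23u\big)-\log\frac{3+\xi}4-\frac u2 .
\]
The right side is convex in each of $u,\xi\in[0,1]$ separately. Its values at the four corners are $\log\frac43-1$, $0$, $\log4-\frac32$, and $\log3-\frac76$, none of which is positive. So $\psi(z_-)\le c_0$, and $G\le v<H$.

If $v\ge2u$, then \eqref{eqn:Omega} and $\Omega(0)=1$ give $\Omega\le1$, and $I'$ has no zero. If $v<2u$, then $d_+<2u$, so $(1-u)d_+\le\frac12$. At a zero of $I'$ we have $0<G\le v$, and \eqref{eqn:G} gives
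\[
v\,\frac{G'}{G}\ge\frac{d_-}{p\,d_+z_-}\ge\frac{d_-}{z_+z_-}\ge(1-u)\,\Xi .
\]
Adding \eqref{eqn:Omega} shows that $(\Omega G)'\ge0$.
\end{proof}

\end{document}
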